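# The Exact Link between Matérn Fields and Markov Random Fields Ends at the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the circle, a Matérn field of integer order observed at $n$ sites is exactly a marginal of a Gaussian Markov random field with $O(n)$ edges. We show that this exact link extends to no other order and no other closed manifold, even if arbitrary hidden variables, graphs and weights are allowed. In every other case, for almost every choice of sites, the least number of edges is $n(n-1)/2$, that of the complete graph. This holds for every range parameter on spheres and in $\mathbb R^d$ with $d\ge2$, and for all but finitely many on a general closed manifold. The reason is that the correlations are algebraically independent. We prove the same for every analytic, non-algebraic isotropic correlation function in dimension at least two. As a consequence, exact evaluation of the likelihood takes at least $n(n-1)/6$ calls to special functions, however much arithmetic is allowed.

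## 1. Introduction.

A Gaussian spatial model can be specified by a covariance function or by a sparse precision matrix (Rue and Held, 2005). Lindgren et al. (2011) connected the two descriptions by discretizing the stochastic partial differential equation (SPDE) that defines the Matérn field. Their link is approximate. Huang and Li (2022) found that on the circle it can be exact: for order $\alpha=1$, a conditional autoregressive (CAR) model reproduces the circular Matérn covariance on a regular grid. Their model for $\alpha=2$ does not match exactly, and they proposed spheres and other manifolds as the next step. This paper determines when an exact link exists.

A fair answer has to allow hidden variables. In one dimension, adding the derivatives of the field gives an exact sparse model for every integer order. This underlies the state space methods of Hartikainen and Särkkä (2010) and the results of Bolin et al. (2023, 2025) on metric graphs; Chen et al. (2022) give a related exact algorithm. In higher dimensions the field of integer order is still Markov in the continuum (Pitt, 1971; Rozanov, 1977), but the known sparse models are approximations (Bolin and Kirchner, 2020; Schäfer et al., 2021; Nambirajan, 2026). Guinness (2022) showed that the SPDE precision matrix on a grid does not approach the Matérn precision matrix, except for the exponential covariance on the line. To our knowledge, no earlier result excludes an exact model built in some other way.

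In Section 2 we study polynomial relations among the correlations at $n$ sites. For the Matérn field we show that there are none, except on the circle with integer $\alpha$. On spheres and Euclidean spaces this follows from a theorem on all analytic isotropic correlation functions. On a general manifold it follows from the behaviour of the covariance at short ranges.

In Section 3 we turn this into a statement about Markov random fields. Let $E$ be the least number of edges of a Gaussian Markov random field that has the $n$ observations as a marginal. Our main result, Theorem 8, says that for generic sites and range
$$E\le \frac{\alpha(3\alpha-1)}2\,n\quad\text{on the circle with integer }\alpha,\qquad E=\frac{n(n-1)}2\quad\text{otherwise.}$$
Outside the first case, hidden variables cannot save a single edge.

The method has two further consequences. In dimension at least two, every analytic isotropic correlation function that is not rational in the squared Euclidean distance needs at least a constant times $n^2/\log n$ edges. Also, the linear-time exact likelihood algorithms of dimension one have no analogue in higher dimensions. This bound is unconditional and holds in the plane. The hardness results of Backurs et al. (2017) and Alman et al. (2020) cover approximate computation, but they are conditional and need growing dimension.

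Several of our tools are classical. Counting parameters by transcendence degree is standard in algebraic complexity (Bürgisser et al., 1997) and algebraic statistics (Drton et al., 2007). Counting products of matrix entries is due to Shoup and Smolensky (1996). Shamos and Yuval (1976) used branch points to prove a quadratic bound for computing the mean distance between points. For the exponential function, independence results of our kind go back to Ax (1971). What is new is the independence of the correlations for general covariance functions, and the resulting answer to the question of exactness.

## 2. Covariance functions and algebraic independence.

Let $M$ be $\mathbb R^d$ or a closed (compact, connected, boundaryless) smooth Riemannian manifold of dimension $d$. Write $\delta$ for the geodesic distance and $h_s$ for the kernel of $e^{s\Delta}$. For $\kappa>0$ and $\alpha>d/2$, the *Matérn field* solves $(\kappa^2-\Delta)^{\alpha/2}X=W$, where $W$ is Gaussian white noise. Its covariance is
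$$C(x,y)=\frac1{\Gamma(\alpha)}\int_0^\infty s^{\alpha-1}e^{-\kappa^2s}h_s(x,y)\,ds.\tag{1}$$
On $\mathbb R^d$ this equals $k(|x-y|)$, where $k(z)=c\,(\kappa z)^\nu K_\nu(\kappa z)$, $\nu=\alpha-d/2$ and $c>0$. On the circle $\mathbb R/\mathbb Z$ it is the circular Matérn covariance (Guinness and Fuentes, 2016),
$$C(x,y)=\sum_{l\in\mathbb Z}\frac{e^{2\pi il(x-y)}}{(\kappa^2+4\pi^2l^2)^\alpha}=\sum_{l\in\mathbb Z}k(|x-y+l|).\tag{2}$$
Circles of other lengths reduce to this one by rescaling.

A *design* is a tuple $x=(x_1,\dots,x_n)$ of $n\ge2$ distinct sites. "Almost every design" refers to the volume on $M^n$. We put $m=n(n-1)/2$ and write $r=(r_{ij})_{i<j}$ for the $m$ correlations. We often use the fact that a nonzero real analytic function on a connected manifold is nonzero almost everywhere.

**Isotropic covariances for $d\ge2$.**

Let $M$ be $\mathbb R^d$ or the unit sphere $S^d\subset\mathbb R^{d+1}$, and let $I$ be $(0,\infty)$ or $(0,4)$, respectively. Suppose that
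$$r_{ij}=F(|x_i-x_j|^2),\qquad F\text{ real analytic on }I,\tag{3}$$
where $|\cdot|$ is the Euclidean norm. A nugget effect is allowed, and so are analytic functions of the geodesic distance.

The *degree* $q$ of $F$ is the least degree in $w$ of a nonzero real polynomial $A(t,w)$ with $A(t,F(t))\equiv0$. If there is no such polynomial, then $q=\infty$ and $F$ is *transcendental*. The case $q=1$ is that of rational $F$.

**Theorem 1.** *Let $d\ge2$ and assume (3). Let $P(x,w)$ be a real polynomial in the Cartesian coordinates of the sites and in $m$ variables $w_{ij}$. Suppose that $P$ has degree less than $q$ in each $w_{ij}$ and is not identically zero on $M^n\times\mathbb R^m$. Then $P(x,r)\ne0$ for almost every design.*

We will move one site along a geodesic and apply the following lemma, which is proved in Appendix A.

**Lemma 2.** *Let $\beta,\gamma,\eta$ be real rational functions, regular at $0$, with $\beta(0)=\gamma'(0)=1$ and $\gamma(0)=\eta(0)=0$. For $(a,b)\in\mathbb R^N\times I^N$ put*
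$$t_j(s)=b_j\beta(s)+a_j\gamma(s)+\eta(s),\qquad j=1,\dots,N.$$
*For almost every $(a,b)$, the germs at $s=0$ of the products $\prod_jF(t_j(s))^{k_j}$, $0\le k_j<q$, are linearly independent over $\mathbb R(s)$.*

*Proof of Theorem 1.* The function $g(x)=P(x,r)$ is analytic on the set where all $|x_i-x_j|^2$ lie in $I$. This set is connected, because its complement is a finite union of closed submanifolds of codimension $d\ge2$. It therefore suffices to show that $g\not\equiv0$.

We use induction on $n$, starting from the trivial case $n=1$. Let primes denote quantities that involve only the first $n-1$ sites, and write
$$P=\sum_kP_k(x',x_n,w')\prod_{j<n}w_{jn}^{k_j}.$$
Choose $k^*$ and $o\in M$ such that $P_{k^*}(\cdot,o,\cdot)$ is not identically zero. By induction, $P_{k^*}(x',o,r')\ne0$ for almost every $x'$.

Fix a unit tangent vector $u$ at $o$ and define a curve $o(s)$ as follows.

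- In $\mathbb R^d$, put $o(s)=o+su$ and $(\beta,\gamma,\eta)=(1,s,s^2)$.
- In $S^d$, put $o(s)=\beta(s)o+\gamma(s)u$ and $(\beta,\gamma,\eta)=(1-s^2/4,\ s,\ s^2)/(1+s^2/4)$.

In both cases
$$|o(s)-x_j|^2=b_j\beta(s)+a_j\gamma(s)+\eta(s),\qquad a_j=-2\langle u,x_j-o\rangle,\quad b_j=|x_j-o|^2.$$
The map $x_j\mapsto(a_j,b_j)$ is a submersion away from the line or great circle that contains $o(s)$, and this is a null set. Preimages of null sets under submersions are null. Hence the conclusion of Lemma 2, with $N=n-1$, holds for almost every $x'$.

Choose $x'$ with both properties. Then
$$g(x',o(s))=\sum_kP_k(x',o(s),r')\prod_{j<n}F(t_j(s))^{k_j}.$$
The coefficients are rational in $s$, and one of them is nonzero at $s=0$. By Lemma 2 the sum is not identically zero. ∎

**Remark 2.1.** For $d=1$, the number $b_j$ determines $a_j$ up to sign, and the theorem fails. For example, the exponential correlation satisfies $r_{12}r_{23}=r_{13}$ whenever $x_1<x_2<x_3$.

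**Proposition 3.** *On $\mathbb R^d$ and $S^d$ with $d\ge2$, the Matérn correlation has the form (3) with $F$ transcendental, for all $\kappa>0$ and $\alpha>d/2$.*

On $\mathbb R^d$ this is immediate. A nonzero algebraic function has a Puiseux expansion at infinity, so it cannot decay faster than every power. The sphere is treated in Appendix B.

**The circle with non-integer $\alpha$.**

Here we represent the sites by numbers in $(0,1)$.

**Theorem 4.** *For the circular Matérn field with $\alpha\notin\mathbb Z$ and any $\kappa>0$, every nonzero real polynomial $P(x,w)$ satisfies $P(x,r)\ne0$ for almost every design.*

*Proof.* Fix $0<x_1<\dots<x_N<y_0<1$. For $y$ near $y_0$, (2) gives
$$g_j(y):=C(y,x_j)=\sum_{l\ge0}\{k(y-x_j+l)+k(1-y+x_j+l)\}.$$
We first show that $g_1,\dots,g_N$ are algebraically independent over $\mathbb C(y)$.

Each term has a single singular point in $\mathbb C$, which lies in $x_j+\mathbb Z$. Along any given path, all but finitely many terms have their argument in the right half-plane and decay exponentially in $l$. So $g_j$ can be continued term by term along every path that avoids $x_j+\mathbb Z$.

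For $l\ge0$, take a loop based at $y_0$ that winds once around $x_N-l$ and does not wind around any other point of $\bigcup_j(x_j+\mathbb Z)$. It leaves $g_1,\dots,g_{N-1}$ unchanged. It changes $g_N(y)$ into $g_N(y)+v(y-x_N+l)$, where, by Olver et al. (2010, equation 10.34.2),
$$v(z)=k(e^{2\pi i}z)-k(z)=-2\pi i\,c\,e^{2\pi i\nu}\cos(\pi\nu)\,(\kappa z)^\nu I_\nu(\kappa z).$$
Since $\alpha=\nu+1/2$ is not an integer, $\cos(\pi\nu)\ne0$. Since $z^\nu I_\nu(z)$ is strictly increasing for $z>0$, different values of $l$ give different germs.

Regard a polynomial relation among $y,g_1,\dots,g_N$ as an equation for $g_N$. The loops preserve its coefficients, so it has infinitely many roots in the integral domain of germs at $y_0$. Its coefficients must therefore vanish. Induction on $N$ proves the claim.

For the theorem, we may relabel the sites and work on the convex set $0<x_1<\dots<x_n<1$, where $P(x,r)$ is analytic. By induction on $n$, we can choose $x'$ so that $P$, with $x'$ and $r'$ substituted, is a nonzero polynomial in $x_n$ and the variables $w_{jn}$. The claim then shows that $P(x,r)$ is not identically zero in $x_n$. ∎

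**General closed manifolds.**

Without symmetry the covariance is no longer a function of distance. We therefore fix the design and vary $\kappa$.

**Theorem 5.** *Let $M$ be closed with $d\ge2$. For almost every design, the $m$ distances $\delta_{ij}=\delta(x_i,x_j)$ are linearly independent over $\mathbb Q$. For any design with this property and any nonzero real polynomial $P(\kappa,w)$, the Matérn correlations satisfy $P(\kappa,r)=0$ for only finitely many $\kappa>0$.*

*Proof.* Fix integers $k_{ij}$, not all zero, say with $k_{12}\ne0$. The function $g=\sum k_{ij}\delta_{ij}$ is Lipschitz, so its gradient vanishes almost everywhere on $\{g=0\}$. Almost everywhere, its gradient in $x_1$ is $-\sum_jk_{1j}u_j$, where $u_j$ is the initial direction of the minimizing geodesic from $x_1$ to $x_j$. With the other sites fixed, the vanishing of this sum determines $u_2$. This confines $x_2$ to one geodesic, which is a null set. Hence $\{g=0\}$ is null, and a countable union gives the first assertion.

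Next we show that
$$\log r_{ij}=-\kappa\delta_{ij}+o(\kappa),\qquad\kappa\to\infty.\tag{4}$$
Varadhan's formula states that $s\log h_s(x,y)\to-\delta(x,y)^2/4$ as $s\to0$, for all $x,y\in M$ (Varadhan, 1967; Hsu, 2002, Section 5.2). Write $\delta=\delta_{ij}$ and fix $0<\epsilon<1$. There is $s_0>0$ such that
$$e^{-(1+\epsilon)^2\delta^2/4s}\le h_s(x_i,x_j)\le e^{-(1-\epsilon)^2\delta^2/4s}\qquad(s\le s_0),$$
and $h_s$ is bounded for $s\ge s_0$. The inequality $\kappa^2s+(1-\epsilon)^2\delta^2/4s\ge(1-\epsilon)\kappa\delta$ in (1) gives $C(x_i,x_j)=O(e^{-(1-\epsilon)\kappa\delta})$.

For a lower bound, restrict (1) to the interval of length $\kappa^{-2}$ that starts at $(1+\epsilon)\delta/2\kappa$. This gives $C(x_i,x_j)\ge\kappa^{-A}e^{-(1+\epsilon)\kappa\delta}$ for some constant $A$ and large $\kappa$. On the diagonal, $h_s(x,x)\asymp s^{-d/2}$ for $s\le1$, so $C(x,x)\asymp\kappa^{d-2\alpha}$. This proves (4).

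Write $P=\sum_kP_k(\kappa)w^k$. By (4), each nonzero term of $P(\kappa,r)$ has size $\exp\{-\kappa\sum k_{ij}\delta_{ij}+o(\kappa)\}$. These rates are distinct, so one term dominates, and $P(\kappa,r)\ne0$ for large $\kappa$. Since $P(\kappa,r)$ is analytic on $(0,\infty)$, its zeros can accumulate only at $0$.

Finally, $h_s$ converges exponentially fast to $1/\mathrm{vol}(M)$. Hence $C-\kappa^{-2\alpha}/\mathrm{vol}(M)$ is analytic at $\kappa=0$. Each $r_{ij}$, and so $P(\kappa,r)$, is therefore a convergent power series in $\kappa$ and $\kappa^{2\alpha}$ near $0$. After equal powers of $\kappa$ are collected, the lowest nonzero one dominates. So there are no zeros near $0$. ∎

**Corollary 6.** *Let $\theta$ denote the coordinates of the sites in Theorem 1 (with $q=\infty$) or Theorem 4, and let $\theta=\kappa$ in Theorem 5. For every countable field $L\subset\mathbb R$ and almost every $\theta$, the $m$ correlations are algebraically independent over $L(\theta)$.*

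*Proof.* A relation at $\theta$ comes from a polynomial $P$ with coefficients in $L$ and $P(\theta,\cdot)\not\equiv0$. There are countably many such polynomials, and each gives a null set. ∎

## 3. Hidden CAR models and the link between the two random fields.

A *hidden CAR model* is a centred Gaussian vector $(Z_v)_{v\in V}$ with a positive definite precision matrix $Q$, where $V$ is a finite set containing $\{1,\dots,n\}$. Its *edges* are the pairs $u\ne v$ with $Q_{uv}\ne0$. The variables other than $Z_1,\dots,Z_n$ are *hidden*.

The model *represents* a field $X$ at the design $x$ if $(Z_1,\dots,Z_n)$ has the law of $(X(x_1),\dots,X(x_n))$. The set $V$, the graph and the weights may depend in any way on the design and the parameters. Let $E(x)$ be the least number of edges in a representation. If the covariance matrix is nonsingular, then $E(x)\le m$, with no hidden variables.

**Hidden CAR model for integer $\alpha$ on the circle.**

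This construction is known (see Bolin et al., 2023), and we include the short argument. By (2), $C$ is the reproducing kernel for the norm
$$\|f\|^2=\sum_{l=0}^{\alpha}\binom{\alpha}{l}\kappa^{2(\alpha-l)}\int_0^1f^{(l)}(y)^2\,dy.$$
Take the variables $X^{(l)}(x_i)$, $0\le l<\alpha$. Their covariance matrix is the Gram matrix of the linearly independent functionals $f\mapsto f^{(l)}(x_i)$. Their precision matrix therefore satisfies
$$v^TQv=\min\{\|f\|^2:\ f^{(l)}(x_i)=v_{il}\text{ for all }i,l\}.$$
The minimization splits over the $n$ arcs between neighbouring sites, and each arc involves only the values at its two ends. There are thus at most $\alpha(\alpha-1)/2$ edges within each site and $\alpha^2$ across each arc:
$$E(x)\le\frac{\alpha(3\alpha-1)}2\,n.\tag{5}$$
For $\alpha=1$ on a regular grid this is the model of Huang and Li (2022). For $\alpha=2$ it is exact with at most $5n$ edges.

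**All other cases.**

Any saving of edges forces a polynomial relation among the correlations.

**Lemma 7.** *Let $r$ be the correlations of $Z_1,\dots,Z_n$ in a hidden CAR model with $e$ edges.*

*(a) There is a nonzero integer polynomial $P_n$, depending only on $n$, such that $P_n(r)=0$ whenever $e<m$.*

*(b) There are finitely many nonzero integer polynomials, depending only on $n$ and of degree at most one in each variable, such that one of them vanishes at $r$ whenever $e<n(n-1)/(24\log_2n)-n/3$.*

*Proof.* Delete the hidden variables that have no edges. Then $|V|\le n+2e\le n^2$, so only finitely many graphs occur. Fix one of them. Rescaling the variables by positive factors changes neither the graph nor $r$.

For (a), rescale so that $Q$ has unit diagonal. The $m$ quantities
$$r_{ij}^2=\frac{(Q^{-1})_{ij}^2}{(Q^{-1})_{ii}(Q^{-1})_{jj}}$$
are rational functions over $\mathbb Q$ of the $e<m$ edge weights. They are therefore algebraically dependent over $\mathbb Q$. Multiply the resulting polynomials over all graphs.

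For (b), rescale so that $Z_1,\dots,Z_n$ have unit variance. Then $r_{ij}=(Q^{-1})_{ij}$. Regard the $p=|V|+e\le n+3e$ free entries of $Q$ as indeterminates. For each set $S$ of pairs $i<j\le n$, the expression
$$(\det Q)^m\prod_{ij\in S}(Q^{-1})_{ij}$$
is an integer polynomial of degree at most $m|V|<n^4$. These $2^m$ polynomials lie in a space of dimension at most $n^{4p}$. The assumption on $e$ gives $n^{4p}<2^m$, so they are linearly dependent over $\mathbb Q$. ∎

**Theorem 8.** *Let $X$ be the Matérn field on $M$, with $\alpha>d/2$, and let $n\ge2$.*

*(i) If $M$ is a circle and $\alpha$ is an integer, then $n-1\le E(x)\le\alpha(3\alpha-1)n/2$ for every design and every $\kappa$.*

*(ii) Let $M$ be a circle with $\alpha$ not an integer, or let $M$ be $S^d$ or $\mathbb R^d$ with $d\ge2$. Then, for every $\kappa$,*
$$E(x)=\frac{n(n-1)}2\qquad\text{for almost every design.}$$

*(iii) Let $M$ be any closed manifold with $d\ge2$. For every design whose distances are linearly independent over $\mathbb Q$, and so for almost every design, $E(x)=n(n-1)/2$ for all but finitely many $\kappa$.*

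*Proof.* In (i), the upper bound is (5). All correlations are positive, so the vertices $1,\dots,n$ lie in one component of the graph, which gives the lower bound.

In (ii), Theorem 4, or Theorem 1 with Proposition 3, shows that $P_n(r)\ne0$ for almost every design. In (iii), Theorem 5 shows that $P_n(r)\ne0$ for all but finitely many $\kappa$. Lemma 7(a) then gives $E(x)\ge m$. Equality holds because Matérn covariance matrices are nonsingular. ∎

Replacing the Matérn family by another isotropic family does not help.

**Theorem 9.** *Let $X$ be a centred Gaussian field on $\mathbb R^d$ or $S^d$, $d\ge2$, whose correlations have the form (3). The following hold for almost every design.*

*(a) If $F$ is transcendental, then $E(x)=n(n-1)/2$.*

*(b) If $F$ is not rational, then $E(x)\ge n(n-1)/(24\log_2n)-n/3$.*

*Proof.* Apply Theorem 1 to the polynomials of Lemma 7. In (a), apply it also to the determinant of the correlation matrix, which shows that this matrix is nonsingular. ∎

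**Remark 3.1.** Part (a) covers the Gaussian and powered exponential correlations on $\mathbb R^d$, with or without a nugget. Part (b) covers every mean square continuous field of the form (3) that is not infinitely differentiable, because a bounded rational $F$ is analytic at $0$. Some condition on $F$ is needed. A polynomial correlation on the sphere with a nugget is a factor model, which has $O(n)$ edges.

**Remark 3.2.** The polynomials of Lemma 7 also vanish at limits of the models concerned. So at a design and range covered by Theorem 8(ii) or (iii), the law of the observations has positive total variation distance from the set of all models with fewer than $m$ edges.

**Remark 3.3.** The count in Lemma 7(a) applies to other sparse models. The SPDE method represents the observations as $AZ+\varepsilon$, with a projection matrix $A$ and independent errors. Rescale $Q$ to have unit diagonal and each error variance to be $0$ or $1$. The squared correlations are then rational in the nonzero entries of $A$ and the edge weights. By Corollary 6, an exact model needs at least $m$ of these in total. In the same way, an exact directed model of Vecchia type needs at least $m$ arrows, with or without hidden variables.

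**Exact evaluation of the likelihood.**

An exact algorithm need not come from a Markov model. Let $\theta$ be as in Corollary 6, let $\Sigma(\theta)$ be the covariance matrix, and put
$$\ell(\theta,z)=-\tfrac12z^T\Sigma^{-1}z-\tfrac12\log\det(2\pi\Sigma),\qquad z\in\mathbb R^n.$$
A *program* takes $(\theta,z)$ as input. It may use countably many real constants, the four arithmetic operations, and branching on comparisons. It may also *call* functions from a countable library of $C^2$ functions, each defined on an open subset of $\mathbb R$.

The library and the constants are otherwise arbitrary. The library may contain Bessel functions or the covariance function itself. When $\theta=\kappa$, the constants may hold the results of any precomputation on the sites.

**Theorem 10.** *In each setting of Corollary 6, a program that returns $\ell(\theta,z)$ for almost every input makes at least $n(n-1)/6$ calls for almost every input.*

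*Proof.* There are countably many finite execution paths. Fix one, with $T$ calls. It computes a formula $g(\theta,z)$, which is $C^2$ in $z$ on the open set where it is defined.

The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Applying this twice in $z$, we get
$$\nabla_z^2g=\nabla_z^2\ell=-\Sigma^{-1}\qquad\text{almost everywhere on }\{g=\ell\}.$$

Let $L$ be the field generated by the constants. Suppose that at a given input the $i$th call evaluates $\phi_i$ at $v_i$. Let $L'$ be the field generated over $L(\theta,z)$ by the $3T$ numbers $\phi_i(v_i)$, $\phi_i'(v_i)$ and $\phi_i''(v_i)$. By the chain rule and induction along the path, $L'$ contains every intermediate value together with its first and second derivatives in $z$. So it contains the entries of $\Sigma^{-1}$, those of $\Sigma$, and the numbers $r_{ij}^2$.

Apply Corollary 6 to the countable field $L(z)$ for each $z$, and use Fubini's theorem. For almost every input, the $r_{ij}$ are algebraically independent over $L(\theta,z)$. Comparing transcendence degrees gives $3T\ge m$. ∎

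**Remark 3.4.** The order $n^2$ is sharp for the number of calls, since one can evaluate every entry of $\Sigma$ and then take one logarithm. On the circle with integer $\alpha$, the blocks of the matrix $Q$ above are rational in $\kappa$, the arc length $h$ and $e^{\kappa h}$. There, $n$ exponentials and one logarithm suffice.

**Remark 3.5.** Some restriction on the design is necessary: the exponential covariance at collinear sites gives a Markov chain. Our argument gives no quadratic bound on regular grids, where $\Sigma$ has only $O(n)$ distinct entries. We also give no explicit value for the distance in Remark 3.2, so the results are consistent with accurate approximations of nearly linear size, such as those of Schäfer et al. (2021). We do not know whether the exceptional values of $\kappa$ in Theorem 8(iii) can be removed for almost every design, or what happens when $F$ is rational but not a polynomial.

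## Appendix A.

Here we prove Lemma 2. Let $\mathcal O$ be the integral domain of real analytic functions on $\mathbb R^N\times I^N$, and let $\mathcal M$ be its field of fractions. Regard $f_j=F(t_j(s))$ as an element of $\mathcal O[[s]]\subset\mathcal M((s))$, and write $f^k=\prod_jf_j^{k_j}$.

It is enough to show that the products $f^k$, $0\le k_j<q$, are linearly independent over $\mathcal M(s)$. Indeed, any finite set of the series $s^if^k$ is then linearly independent over $\mathcal M$. So the matrix of their Taylor coefficients has a minor of full size that is a nonzero element of $\mathcal O$. The lemma holds outside the zero sets of these countably many minors.

Suppose, on the contrary, that
$$\sum_kc_kf^k=0,\qquad c_k\in\mathcal M(s),\tag{6}$$
with as few nonzero terms as possible and with one coefficient equal to $1$. We show that the coefficients are rational functions of $t=(t_1,\dots,t_N)$ alone.

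*Step 1: the coefficients are functions of $t$.* Consider the derivations
$$D_j=\beta\,\partial_{a_j}-\gamma\,\partial_{b_j}\quad(1\le j\le N),\qquad D_0=\partial_s-\frac1\beta\sum_j(\partial_st_j)\,\partial_{b_j}$$
of $\mathcal M((s))$. They preserve $\mathcal M(s)$. They annihilate every $t_j$, and hence every $f_j$. Applying one of them to (6) gives a relation with fewer terms, which must be trivial. So they annihilate every $c_k$.

Let $c$ be a nonzero coefficient, with leading term $c^0s^l$. If $l\ne0$, then $D_0c$ has the nonzero leading term $lc^0s^{l-1}$. Hence $l=0$, and $c=A/B$ with $A,B\in\mathcal O[s]$ and $B|_{s=0}\ne0$.

Choose an open box $\mathcal A\times\mathcal B\subset\mathbb R^N\times I^N$ on which $B|_{s=0}$ has no zeros, for all the coefficients at once. At $s=0$, the equations $D_jc=0$ read $\partial_{a_j}c^0=0$. Thus $c^0=H(b)$ for an analytic function $H$ on $\mathcal B$.

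The equation $D_0c=0$ determines the Taylor coefficients of $c$ recursively from $c^0$. The series $H(t(s))$ solves the same equation with the same initial value. Therefore $c=H(t(s))$ on the box.

*Step 2: $H$ is rational.* Let $J$ bound the degrees of $A$ and $B$. Say that a power series $g(s)$ has *type $J$* if
$$1,\ s,\ \dots,\ s^J,\ g,\ sg,\ \dots,\ s^Jg$$
are linearly dependent over $\mathbb R$. This means that certain minors vanish, each of which is a polynomial in finitely many Taylor coefficients of $g$. The property is preserved by rescaling $s$ and by coefficientwise limits.

Fix $b\in\mathcal B$. The series $H(t(s))$ has type $J$ for $a\in\mathcal A$. Its coefficients are polynomials in $a$, so it has type $J$ for all $a\in\mathbb R^N$. Replace $(a,s)$ by $(\lambda a,s/\lambda)$ and let $\lambda\to\infty$. Then $t(s)$ tends to $b+sa$ coefficientwise. So $H(b+sa)$ has type $J$ for every $a$.

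The minors for $H(b+sa)$ thus vanish identically as polynomials in $a$, and there is a linear dependence over $\mathbb R(a)$. Clearing denominators gives polynomials $A^*$ and $B^*\ne0$ with
$$B^*(a,s)\,H(b+sa)=A^*(a,s)$$
for $|a|<1$ and small $s$. Fix a small $s\ne0$ with $B^*(\cdot,s)\not\equiv0$. This shows that $H$ is rational near $b$, and hence on $\mathcal B$.

*Step 3: the contradiction.* Put $s=0$ in (6) and clear denominators. We obtain a nontrivial linear relation on $\mathcal B$ among the products
$$\prod_jb_j^{\,i_j}F(b_j)^{k_j},\qquad i_j\ge0,\quad0\le k_j<q.$$
By the definition of $q$ and analyticity, the functions $y^iF(y)^k$ with $k<q$ are linearly independent on every subinterval of $I$. Their products in separate variables are then linearly independent as well. This contradiction proves the lemma. ∎

## Appendix B.

Here we prove Proposition 3 on the sphere. We show that the Mellin transform of the covariance has a singularity stronger than a simple pole, which is impossible for an algebraic function.

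Put $\rho=(d-1)/2$, $\tau=\sqrt{\kappa^2-\rho^2}$ and $\mu=|\operatorname{Im}\tau|$. The number $\tau$ is real or purely imaginary, and $\mu<\rho$. The eigenvalues of $\kappa^2-\Delta$ are $(l+\rho)^2+\tau^2$, $l\ge0$. Define
$$w(s)=\frac1{\Gamma(\alpha)^2}\int_0^s\sigma^{\alpha-1}(s-\sigma)^{\alpha-1}e^{i\tau(2\sigma-s)}\,d\sigma.$$
Then $|w(s)|\le s^{2\alpha-1}e^{\mu s}/\Gamma(2\alpha)$. Since $w$ is a convolution,
$$\int_0^\infty e^{-zs}w(s)\,ds=(z-i\tau)^{-\alpha}(z+i\tau)^{-\alpha},\qquad\operatorname{Re}z>\mu.\tag{7}$$

Let $\Pi_l$ be the kernel of the projection onto spherical harmonics of degree $l$. Let $\omega=\mathrm{vol}(S^d)$ and $t=|x-y|^2$. The Poisson kernel of the unit ball gives
$$\sum_{l\ge0}e^{-s(l+\rho)}\,\Pi_l(x,y)=\frac{2\sinh s}{\omega\,\{t+4\sinh^2(s/2)\}^{\rho+1}}.$$
Multiply by $w(s)$ and integrate. Termwise integration is justified because $\Pi_l=O(l^{d-1})$ and $2\alpha>d$. By (7), $C(x,y)=\Phi(t)$, where
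$$\Phi(t)=\frac1\omega\int_0^\infty\frac{2w(s)\sinh s}{\{t+4\sinh^2(s/2)\}^{\rho+1}}\,ds.$$
This function is bounded and analytic on all of $(0,\infty)$. In particular, (3) holds with $F=\Phi/\Phi(0)$.

For $0<\operatorname{Re}p<\rho-\mu$, the following integrals converge absolutely, and Fubini's theorem gives
$$\widehat\Phi(p):=\int_0^\infty t^{p-1}\Phi(t)\,dt=\frac{B(p,\rho+1-p)}\omega\int_0^\infty w(s)\,e^{-s(\rho-p)}(1+e^{-s})(1-e^{-s})^{2p-d}\,ds,$$
where $B$ is the beta function. The last two factors have product $1+O(e^{-s})$ as $s\to\infty$. By (7),
$$\widehat\Phi(p)=\frac{B(p,\rho+1-p)}\omega\left\{(\rho-p-i\tau)^{-\alpha}(\rho-p+i\tau)^{-\alpha}+R(p)\right\},$$
where $R$ is analytic in the wider strip $0<\operatorname{Re}p<\rho-\mu+1$.

One of the points $\rho\pm i\tau$, say $p_*$, has real part $\rho-\mu$. The beta factor is finite and nonzero there. Hence, for some $c>0$,
$$|\widehat\Phi(p)|\ge c\,|p-p_*|^{-\alpha}\qquad\text{as }p\to p_*\text{ from the left.}\tag{8}$$

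Now suppose that $\Phi$ is algebraic on $(0,4)$. Its equation persists on $(0,\infty)$. So for some $T$ and some integer $h\ge1$, it has an absolutely convergent Puiseux expansion $\Phi(t)=\sum_{j\ge j_0}c_jt^{-j/h}$ for $t\ge T$. Therefore
$$\widehat\Phi(p)=\int_0^Tt^{p-1}\Phi(t)\,dt+\sum_{j\ge j_0}\frac{c_j\,T^{p-j/h}}{j/h-p}.$$
The right side is meromorphic in $\operatorname{Re}p>0$ with only simple poles, so $\widehat\Phi(p)=O(|p-p_*|^{-1})$. This contradicts (8), because $\alpha>d/2\ge1$. ∎

## References

Alman, J., Chu, T., Schild, A. and Song, Z. (2020). Algorithms and hardness for linear algebra on geometric graphs. *Proc. 61st IEEE Symposium on Foundations of Computer Science*.

Ax, J. (1971). On Schanuel's conjectures. *Ann. of Math.* 93, 252–268.

Backurs, A., Indyk, P. and Schmidt, L. (2017). On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. *Advances in Neural Information Processing Systems* 30.

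Bolin, D. and Kirchner, K. (2020). The rational SPDE approach for Gaussian random fields with general smoothness. *J. Comput. Graph. Statist.* 29, 274–285.

Bolin, D., Simas, A. B. and Wallin, J. (2023). Markov properties of Gaussian random fields on compact metric graphs. arXiv:2304.03190.

Bolin, D., Simas, A. B. and Wallin, J. (2025). An explicit link between graphical models and Gaussian Markov random fields on metric graphs. arXiv:2501.03701.

Bürgisser, P., Clausen, M. and Shokrollahi, M. A. (1997). *Algebraic Complexity Theory*. Springer.

Chen, H., Ding, L. and Tuo, R. (2022). Kernel packet: an exact and scalable algorithm for Gaussian process regression with Matérn correlations. *J. Mach. Learn. Res.* 23.

Drton, M., Sturmfels, B. and Sullivant, S. (2007). Algebraic factor analysis: tetrads, pentads and beyond. *Probab. Theory Related Fields* 138, 463–493.

Guinness, J. (2022). Inverses of Matérn covariances on grids. *Biometrika* 109, 535–541.

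Guinness, J. and Fuentes, M. (2016). Isotropic covariance functions on spheres: some properties and modeling considerations. *J. Multivariate Anal.* 143, 143–152.

Hartikainen, J. and Särkkä, S. (2010). Kalman filtering and smoothing solutions to temporal Gaussian process regression models. *Proc. IEEE Workshop on Machine Learning for Signal Processing*, 379–384.

Hsu, E. P. (2002). *Stochastic Analysis on Manifolds*. American Mathematical Society.

Huang, C. and Li, A. (2022). The circular Matérn covariance function and its link to Markov random fields on the circle. arXiv:2201.12856.

Lindgren, F., Rue, H. and Lindström, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. *J. R. Stat. Soc. B* 73, 423–498.

Nambirajan, S. (2026). Approximating Gaussian Whittle–Matérn fields over well-centered triangulations of Riemannian manifolds. arXiv:2606.13827.

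Olver, F. W. J., Lozier, D. W., Boisvert, R. F. and Clark, C. W., eds. (2010). *NIST Handbook of Mathematical Functions*. Cambridge University Press.

Pitt, L. D. (1971). A Markov property for Gaussian processes with a multidimensional parameter. *Arch. Rational Mech. Anal.* 43, 367–391.

Rozanov, Yu. A. (1977). Markov random fields and stochastic partial differential equations. *Math. USSR Sbornik* 32, 515–534.

Rue, H. and Held, L. (2005). *Gaussian Markov Random Fields: Theory and Applications*. Chapman & Hall/CRC.

Schäfer, F., Katzfuss, M. and Owhadi, H. (2021). Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM J. Sci. Comput.* 43, A2019–A2046.

Shamos, M. I. and Yuval, G. (1976). Lower bounds from complex function theory. *Proc. 17th IEEE Symposium on Foundations of Computer Science*, 268–273.

Shoup, V. and Smolensky, R. (1996). Lower bounds for polynomial evaluation and interpolation problems. *Comput. Complexity* 6, 301–311.

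Varadhan, S. R. S. (1967). On the behavior of the fundamental solution of the heat equation with variable coefficients. *Comm. Pure Appl. Math.* 20, 431–455.
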